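# Sharp Limits on the Extrapolation of Product Bounds in Stochastic Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Norkin, Pflug and Ruszczyński bound the maximum of an expectation by the $M$-th root of the expected maximum of a product of $M$ observations. The question studied here is how much can be gained by combining the bounds of orders $1,\dots,M$ in an arbitrary way. The integrand takes values in $[0,1]$, the feasible set is a compact convex subset of $\mathbb R^n$, and $M/n\to\infty$. For log-concave integrands the worst-case gap of the product bound is asymptotic to $\rho=(n/M)\ln(M/n)$. For indicators of random convex sets the smallest attainable gap is shown to be asymptotic to $\rho^2$, with constant one and uniformly in $n$. For general log-concave integrands with $n\ge2$ there is no such acceleration: the smallest gap is at least $(1-1/n-o(1))\rho$. It is also proved that estimating the maximal probability of covering a point by a random convex set, to a small accuracy $\delta$ and from the outcomes of independent feasibility tests alone, takes $\exp\Theta(n\delta^{-1/2}\ln(1/\delta))$ tests.

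**Key words.** Stochastic Programming, Global Optimization, Product Bound, Fractional Helly Theorem, Facility Location.

## 1 Introduction

A branch and bound method needs relaxations that are both tight and tractable. In stochastic programming they are usually obtained by optimizing the average of several scenarios [8, 9, 10]. Averages of quasi-concave functions are multi-extremal, however, so these relaxations may be as difficult as the original problem. For this reason Norkin, Pflug and Ruszczyński [10, section 4.2] proposed to multiply the observations. The purpose of this paper is to determine how much information the resulting bounds contain.

The problem is to find

$$F^*=\max_{x\in X}\,[F(x)=\mathbb E f(x,\theta)], \tag{1.1}$$

where $X\subset\mathbb R^n$ is compact and convex and $0\le f\le1$. In a branch and bound method $X$ is an element of the current partition. For independent copies $\theta^1,\theta^2,\dots$ of $\theta$ let

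$$p_m=\mathbb E\max_{x\in X}\prod_{l=1}^m f(x,\theta^l),\qquad p_0=1. \tag{1.2}$$

The *product bound* of [10] is $F^*\le U_M=p_M^{1/M}$. There are two basic cases in which the inner problem in (1.2) is convex.

**Example 1.1.** Let $f(\cdot,\theta)$ be the indicator of a closed convex set $K(\theta)\subseteq X$, such as the set of sites from which a random customer can be served. Then $F^*$ is the largest service probability, and $p_m$ is the probability that $m$ independent sets have a common point.

**Example 1.2.** More generally, let $f(\cdot,\theta)$ be log-concave. Then $F$ may have many local maxima, but the product in (1.2) is log-concave.

The bound $U_M$ uses only the last of the numbers $p_1,\dots,p_M$. We allow any function of all of them. With

$$\rho=\frac nM\ln\frac Mn,$$

the worst-case gaps are as follows, up to factors tending to one as $M/n\to\infty$.

| Integrands | Product bound | Best bound from $p_1,\dots,p_M$ |
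|---|---|---|
| Indicators of convex sets, $n\ge1$ | $\rho$ | $\rho^2$ |
| Log-concave functions, $n\ge2$ | $\rho$ | between $(1-1/n)\rho$ and $\rho$ |

The main results are the lower estimates in the last column. They come from pairs of problems which have exactly the same $p_1,\dots,p_M$ and different optimal values.

The closest earlier result is the upper bound theorem of Kalai [5] and Eckhoff [4], which gives the sharp fractional Helly theorem. It estimates the number of intersecting subfamilies of one given size in a family of convex sets. The product bound column is essentially a consequence of it and is included for comparison. Kalai also characterized the possible sequences of these numbers (see [1]). I know of no earlier determination of how accurately an initial part of the sequence fixes the size of the largest intersecting subfamily.

Several tools are borrowed. The representation in section 2 follows the decomposition by support constraints of Campi and Garatti [2, 3], whose combinatorial counterpart is the collapsing of Wegner [12]. Chebyshev polynomials were applied to intersection probabilities by Linial and Nisan [7]. The passage from $\rho$ to $\rho^2$ parallels that from the power method to the Lanczos method [6]. Matching moments by duality is standard in statistics (see [13]). The new step is a geometric construction which realizes the matching in $\mathbb R^n$ and gains a factor of order $\delta$ from each dimension, where $\delta$ is the difference of the optimal values.

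The lower bounds concern methods that use only the values of the inner problems. They do not restrict methods that also use the maximizers or inspect the observations.

In section 2 we represent $p_m$ by moments and analyze $U_M$. Section 3 describes the extrapolated bound, and section 4 constructs the indistinguishable problems. In section 5 we take the cost of simulation into account. Section 6 applies the results to facility location.

## 2 The product bound

### 2.1 Assumptions and notation

The following conditions are assumed throughout.

**A1.** *The set $X\subset\mathbb R^n$ is nonempty, compact and convex.*

**A2.** *The function $f$ takes values in $[0,1]$, is jointly measurable, and is upper semicontinuous in $x$. Probability spaces are complete.*

By Fatou's lemma $F$ is upper semicontinuous, so the maximum in (1.1) is attained. We shall repeatedly use the following fact: if upper semicontinuous functions on $X$ decrease pointwise, then their maxima decrease to the maximum of the limit.

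Denote by $\mathcal I_n$ and $\mathcal L_n$ the classes of problems in Examples 1.1 and 1.2. Empty sets and zero values are allowed, so $\mathcal I_n\subset\mathcal L_n$.

A *bounding rule of order $M$* for a class $\mathcal C$ is a function $V$ such that $V(p_1,\dots,p_M)\ge F^*$ for every problem in $\mathcal C$. Define

$$\Delta_M(\mathcal C)=\inf_V\ \sup_{\mathcal C}\ \big[V(p_1,\dots,p_M)-F^*\big].$$

If two problems in $\mathcal C$ have the same $p_1,\dots,p_M$ and their optimal values differ by $\delta$, then $\Delta_M(\mathcal C)\ge\delta$.

The symbol $o(1)$ denotes a quantity that tends to zero as $M/n\to\infty$, uniformly in $n$ and in the problem.

**Remark 2.1.** Let $f(\cdot,\theta)$ be quasi-concave, and let $u$ be uniform on $(0,1)$ and independent of $\theta$. The *random level set*

$$K(\theta,u)=\{x\in X:\ f(x,\theta)\ge u\}$$

defines a problem in $\mathcal I_n$ with the same objective $F$. Its numbers $p_m$ are at least as large as the original ones, as is seen by interchanging the maximum with the expectation over the levels.

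### 2.2 A moment representation

**Lemma 2.1.** *For every problem in $\mathcal I_n$ there are nonnegative measures $\mu_1,\dots,\mu_n$ on $[0,F^*]$, each of mass at most one, such that for all $m\ge0$*

$$p_m=(F^*)^m+\sum_{j=1}^{\min(n,m)}\binom mj\int t^{m-j}\,d\mu_j(t). \tag{2.1}$$

**Proof.** As in [2], we remove degeneracy by a random perturbation. Fix a solution $x^*$ and $\epsilon>0$. Let $u_1,u_2,\dots$ be uniform on $[0,\epsilon]$, independent of each other and of the observations. Put

$$K_l=\{x\in X:\ \operatorname{dist}(x,K(\theta^l))\le u_l\},\qquad F_\epsilon(x)=\mathbb P\{x\in K_1\}.$$

For a finite index set $I$ let $d(I)$ be the Euclidean distance from $x^*$ to $X\cap\bigcap_{l\in I}K_l$, with $d(I)=\infty$ if this set is empty. When $d(I)<\infty$, let $z(I)$ be the unique nearest point. Call $B$ a *basis* if $d(B)<\infty$ and $d(B\setminus\{l\})<d(B)$ for all $l\in B$. The empty set is a basis, and $z(\emptyset)=x^*$.

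A basis has at most $n$ elements. Suppose otherwise, and consider the sets $K_l$, $l\in B$, together with the open ball of radius $d(B)$ around $x^*$. Any $n+1$ of these sets have a common point: $z(B)$ if the ball is omitted, and some $z(B\setminus\{l\})$ if it is included. By Helly's theorem they all have a common point, which contradicts the definition of $d(B)$.

Next, with probability one distinct bases have distinct values of $d$. Let $l\in B\setminus B'$, and condition on all variables except $u_l$. This fixes $d(B')$ and $d(B\setminus\{l\})$. If $K(\theta^l)$ is empty, $B$ is not a basis. Otherwise $d(B)$ is a convex nonincreasing function of $u_l\in[0,\infty)$, equal to $d(B\setminus\{l\})$ for large $u_l$. Such a function takes each finite value above its infimum at most once. Hence there is at most one $u_l$ for which $B$ is a basis and $d(B)=d(B')$.

Let $I=\{1,\dots,m\}$. If $d(I)<\infty$, a minimal $B\subseteq I$ with $d(B)=d(I)$ is a basis, and $z(B)=z(I)$. Conversely, if $B\subseteq I$ is a basis and $z(B)\in K_l$ for all $l\in I\setminus B$, then $d(I)=d(B)<\infty$. Thus, almost surely,

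$$\mathbf 1\{d(I)<\infty\}=\sum_{B\subseteq I,\ |B|\le n}\mathbf 1\{B\text{ is a basis and }z(B)\in K_l\text{ for all }l\in I\setminus B\}.$$

Taking expectations gives

$$\mathbb P\{d(I)<\infty\}=F_\epsilon(x^*)^m+\sum_{j=1}^{\min(n,m)}\binom mj\int t^{m-j}\,d\mu_j^\epsilon(t),$$

where

$$\mu_j^\epsilon(A)=\mathbb P\big\{\{1,\dots,j\}\text{ is a basis and }F_\epsilon(z(\{1,\dots,j\}))\in A\big\}.$$

Each $K_l$ lies between $K(\theta^l)$ and its closed $\epsilon$-neighborhood. Therefore, as $\epsilon\downarrow0$, the left side tends to $p_m$, while $F_\epsilon(x^*)$ and $\sup_XF_\epsilon$ tend to $F^*$. Choose a sequence $\epsilon\downarrow0$ along which all $\mu_j^\epsilon$ converge weakly on $[0,1]$. The limits are supported on $[0,F^*]$ and satisfy (2.1). □

By Lemma 2.1 and Remark 2.1, every problem in $\mathcal L_n$ satisfies

$$p_m\le(em/n)^n\,(F^*)^{m-n},\qquad m>n. \tag{2.2}$$

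### 2.3 Accuracy estimates

**Theorem 2.1.** *In each of the classes $\mathcal I_n$ and $\mathcal L_n$ the supremum of $U_M-F^*$ equals $(1+o(1))\rho$.*

**Proof.** Put $\alpha=n/(M-n)$ and $\kappa=\alpha\ln(eM/n)$. By (2.2), $F^*\ge U_M^{1+\alpha}e^{-\kappa}$. Since $0\le U_M\le1$,

$$U_M-F^*\le (U_M-U_M^{1+\alpha})+\kappa\le\alpha+\kappa=(1+o(1))\rho.$$

For the converse we adapt the extremal family of [4, 5]. Fix $\tau\in(0,1)$ and let $X=[0,1]^n$. Let $K(\theta)=X$ with probability $\tau$. Otherwise let $K(\theta)=\{x\in X:\ x_i=u\}$, with $i\in\{1,\dots,n\}$ and $u\in[0,1]$ uniform. Then $F^*=\tau$. Counting the samples with one hyperplane in each direction, we obtain

$$p_M\ge\tau^M\left(\frac{(1-\tau)(M-n)}{n}\right)^n.$$

Hence $U_M-F^*\ge(\tau-o(1))\rho$, and $\tau$ can be arbitrarily close to one. □

## 3 Extrapolation

### 3.1 A polynomial test

Let $T_M$ be the Chebyshev polynomial, so that $T_M(\cosh\psi)=\cosh M\psi$. In particular,

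$$T_M(x)\le(2x)^M\quad(x\ge1),\qquad T_M(1+2x)\le e^{2M\sqrt x}\quad(x\ge0). \tag{3.1}$$

We need two further classical properties [11].

**T1.** *A polynomial of degree at most $M$ whose modulus is at most one on $[-1,1]$ has modulus at most $T_M(x)$ at each $x\ge1$.*

**T2.** *All derivatives of $T_M$ are nonnegative on $[1,\infty)$, and for $0\le j\le M$*

$$\max_{[-1,1]}|T_M^{(j)}|=\prod_{i=0}^{j-1}\frac{M^2-i^2}{2i+1}\le\frac{2^jj!\,M^{2j}}{(2j)!}.$$

For a polynomial $q(t)=\sum_{m=0}^Mc_mt^m$ define $\Lambda(q)=\sum_{m=0}^Mc_mp_m$. For $M\ge n$ and $0<\tau\le1$ put

$$q_\tau(t)=T_M\Big(\frac{2t}\tau-1\Big),\qquad C_\tau=\Big(\frac{eM}{n\sqrt\tau}\Big)^{2n}.$$

**Lemma 3.1.** *For every problem in $\mathcal I_n$:*

(i) *if $F^*\le\tau$, then $\Lambda(q_\tau)\le C_\tau$;*

(ii) *if $F^*=\tau\cosh^2\psi$ with $\psi\ge0$, then $\Lambda(q_\tau)\ge\frac12e^{2M\psi}-C_\tau$.*

**Proof.** By Lemma 2.1,

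$$\Lambda(q_\tau)=q_\tau(F^*)+\sum_{j=1}^n\frac1{j!}\int q_\tau^{(j)}(t)\,d\mu_j(t). \tag{3.2}$$

Let $y=2M/\sqrt\tau\ge2n$. By **T2**, $|q_\tau^{(j)}|/j!\le y^{2j}/(2j)!$ on $[0,\tau]$. Moreover,

$$\sum_{j=0}^n\frac{y^{2j}}{(2j)!}\le\Big(\frac y{2n}\Big)^{2n}\sum_{j=0}^n\frac{(2n)^{2j}}{(2j)!}\le C_\tau .$$

This proves (i). The derivatives of $q_\tau$ are nonnegative to the right of $\tau$, so the sum in (3.2) is always at least $-C_\tau$. In case (ii) we have $q_\tau(F^*)=T_M(\cosh2\psi)\ge\frac12e^{2M\psi}$, and the assertion follows. □

### 3.2 The extrapolated bound

Define

$$\psi_\tau=\frac nM\ln\frac{2eM}{n\sqrt\tau},\qquad V_M=\inf\big\{\tau\cosh^2\psi_\tau:\ 0<\tau\le1,\ \Lambda(q_\tau)\le C_\tau\big\}.$$

For given $n$ and $M$, the number $V_M$ depends only on $p_1,\dots,p_M$.

**Theorem 3.1.** *For every problem in $\mathcal I_n$ and $M\ge n$ one has $V_M\ge F^*$. Moreover,*

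$$V_M-F^*\le(1+o(1))\rho^2.$$

**Proof.** Suppose that $\Lambda(q_\tau)\le C_\tau$. Either $F^*\le\tau$, or $F^*=\tau\cosh^2\psi$ with $\psi>0$. In the second case Lemma 3.1(ii) gives $e^{2M\psi}\le4C_\tau\le e^{2M\psi_\tau}$. In both cases $F^*\le\tau\cosh^2\psi_\tau$, so $V_M\ge F^*$.

Now take $\tau=\max\{F^*,(n/M)^2\}$. By Lemma 3.1(i) this value passes the test, and therefore

$$V_M-F^*\le(n/M)^2+\tau\sinh^2\psi_\tau .$$

We have $\psi_\tau\le(n/M)\ln(2eM^2/n^2)=o(1)$, so $\sinh\psi_\tau=(1+o(1))\psi_\tau$. The function $x\ln(A/x)$ increases on $(0,1]$ when $A\ge e$. Hence $\sqrt\tau\,\psi_\tau\le\psi_1=(1+o(1))\rho$. Since $(n/M)^2=o(1)\rho^2$, the estimate follows. □

## 4 Indistinguishable problems

### 4.1 Two auxiliary results

Throughout this section

$$\tfrac12\le\tau<1,\qquad a=\frac{1-\tau}4,\qquad\delta>0.$$

For an integer $k\ge1$ put $b=a/k$ and $W=(1+b\,d/dt)^k$. For $k=0$ let $W$ be the identity.

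The first lemma is the source of the gain from the dimension. A polynomial $r$ stays under control just beyond $\tau$ even if $Wr$ is very large there.

**Lemma 4.1.** *Let $r$ be a polynomial and $R=Wr$. Assume that $|r|\le1$ and $|R|\le1$ on $[0,\tau]$, and that $|R|\le\Gamma$ on $[\tau,\tau+\delta]$, where*

$$\Gamma\ge1,\qquad(12\delta/a)^{k+1}\,\Gamma\le1.$$

*Then $\left|\int_\tau^{\tau+\delta}r(t)\,dt\right|\le a/2$.*

**Proof.** For $k=0$ the integral has modulus at most $\delta\Gamma\le a/12$. Let $k\ge1$, and let

$$g(u)=\frac{u^{k-1}e^{-u/b}}{b^k(k-1)!},\qquad u\ge0,$$

be the gamma probability density. Solving the differential equation $Wr=R$ gives

$$r(t)=\int_0^tg(t-u)R(u)\,du+e^{-t/b}h(t),\qquad t\ge0, \tag{4.1}$$

where $h$ is a polynomial of degree less than $k$.

On $[0,a]\subset[0,\tau]$ equation (4.1) yields $|h|\le2e^{a/b}=2e^k$. By **T1** and (3.1), $|h(t)|\le2e^k(4t/a)^k$ for $t\ge a$. For $t\ge\tau$ we have $y=t/a\ge4$, and so

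$$|e^{-t/b}h(t)|\le2\,(4ye^{1-y})^k\le2\,(16e^{-3})^k\le2 .$$

For $t\in[\tau,\tau+\delta]$ split the integral in (4.1) at $\tau$. Its modulus is at most

$$1+\Gamma\int_0^\delta g(u)\,du\le1+\Gamma\frac{(\delta/b)^k}{k!}\le1+\Gamma(e\delta/a)^k .$$

The assumptions imply $\delta\le a/12$. Consequently,

$$\Big|\int_\tau^{\tau+\delta}r(t)\,dt\Big|\le3\delta+\delta\,\Gamma(e\delta/a)^k\le\frac a4+\frac a{12}<\frac a2.\qquad\square$$

**Lemma 4.2.** *Let $S$ be a finite disjoint union of nondegenerate compact intervals, let $v:S\to\mathbb R^M$ be continuous, and let $\eta\in\mathbb R^M$. Assume that*

$$|\langle c,\eta\rangle|\le\frac a2\max_{s\in S}|\langle c,v(s)\rangle|\qquad\text{for all }c\in\mathbb R^M.$$

*Then there is an integrable function $\sigma$ with $\int_S|\sigma|\,ds\le a$ and $\int_Sv\sigma\,ds=\eta$.*

**Proof.** The set $E=\{\int_Sv\sigma\,ds:\ \int_S|\sigma|\,ds\le a\}$ is convex and symmetric. Its support function is $a\max_S|\langle c,v\rangle|$, so $2\eta$ belongs to the closure of $E$. The origin lies in the relative interior of $E$. Hence the midpoint $\eta$ belongs to $E$. □

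### 4.2 Probability functions

**Theorem 4.1.** *Let $n,M\ge1$, and assume that*

$$(12\delta/a)^n\exp\big(2M\sqrt{\delta/\tau}\big)\le1. \tag{4.2}$$

*Then there are two problems in $\mathcal I_n$ with the same $p_1,\dots,p_M$ and with optimal values $\tau$ and $\tau+\delta$.*

**Proof.** Let $k=n-1$ and $X=[-2,2]\times[0,1]^k$, with points denoted by $(s,y)$. Put $S=[-2,-1]\cup[1,2]$, and let $u$ be uniform on $[0,1]$. In problem $\nu\in\{0,1\}$ the random subset of $X$ is

- a *slab* $\{|s|\le1+u\}$, with probability $\tau$;
- a *wall* $\{s\ge1,\ y_i=u\}$, with probability $b$ for each direction $i=1,\dots,k$;
- a *pin* $\{s=s'\}$, where $s'\in S$ has a density $\pi_\nu$ of total mass at most $a$, to be chosen below;
- the *peak* $\{s=0\}$, with probability $\nu\delta$;
- the empty set, with the remaining probability.

This is possible because $\delta\le a/12$ by (4.2), and so $\tau+2a+\delta<1$.

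A fixed point is covered by a wall or a pin with probability zero. Therefore

$$F(s,y)=t(s)+\nu\delta\,\mathbf 1\{s=0\},\qquad t(s)=\tau\min\{1,\,2-|s|\}.$$

The optimal value is $\tau+\nu\delta$, whatever the densities are.

Two pins are almost surely disjoint, and so are two walls with the same direction. The peak meets no pin and no wall. Hence a sample of $m$ sets with a common point is almost surely of one of the following three kinds.

(a) It contains only slabs and walls. Such samples contribute equally to $p_m$ in the two problems.

(b) It contains at least one peak, and the other sets are slabs. The contribution is

$$(\tau+\nu\delta)^m-\tau^m=\nu m\int_\tau^{\tau+\delta}t^{m-1}\,dt .$$

(c) It contains exactly one pin, and the other sets are slabs and walls. The contribution is $m\int_Sv_{m-1}\pi_\nu\,ds$. Here $v_i(s)$ is the probability that $i$ observations are all slabs or walls and have a common point with first coordinate $s$.

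For $s\le-1$ no wall can take part, so $v_i(s)=t(s)^i$. For $s\ge1$ we choose $j$ distinct directions and the positions of the corresponding walls in the sample. This gives

$$v_i(s)=\sum_{j=0}^{\min(i,k)}\binom kj\frac{i!}{(i-j)!}\,b^j\,t(s)^{i-j}=(Wt^i)\big|_{t=t(s)}, \tag{4.3}$$

where the term with $j=0$ is $t(s)^i$ also when $k=0$.

Thus the two problems have the same $p_1,\dots,p_M$ if

$$\int_Sv_i\,(\pi_0-\pi_1)\,ds=\eta_i:=\int_\tau^{\tau+\delta}t^i\,dt,\qquad i=0,\dots,M-1. \tag{4.4}$$

We verify the condition of Lemma 4.2 for $v=(v_0,\dots,v_{M-1})$. By homogeneity it suffices to consider $c$ with $|\langle c,v\rangle|\le1$ on $S$. Put $r(t)=\sum_ic_it^i$ and $R=Wr$. On each of the two intervals of $S$ the function $t(s)$ runs through $[0,\tau]$, so $|r|\le1$ and $|R|\le1$ on $[0,\tau]$. By **T1** and (3.1),

$$|R|\le\Gamma:=\exp\big(2M\sqrt{\delta/\tau}\big)\quad\text{on }[\tau,\tau+\delta].$$

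Lemma 4.1 and (4.2) now give $|\langle c,\eta\rangle|\le a/2$.

Take $\sigma$ from Lemma 4.2, and let $\pi_0$ and $\pi_1$ be its positive and negative parts. They satisfy (4.4). □

**Corollary 4.1.** *Uniformly in $n\ge1$, as $M/n\to\infty$,*

$$\Delta_M(\mathcal I_n)=(1+o(1))\Big(\frac nM\ln\frac Mn\Big)^2 .$$

**Proof.** The upper estimate is Theorem 3.1. For the lower one fix $\tau$ and put $\delta=\tau^3\rho^2$. Then

$$2M\sqrt{\delta/\tau}=2\tau n\ln\frac Mn,\qquad n\ln\frac a{12\delta}=(2+o(1))\,n\ln\frac Mn .$$

Hence (4.2) holds as soon as $M/n$ exceeds a number depending only on $\tau$. For such $M/n$ we have $\Delta_M(\mathcal I_n)\ge\tau^3\rho^2$. It remains to let $\tau\uparrow1$. □

### 4.3 Log-concave functions

In the last proof $R$ could grow like $\exp(2M\sqrt{\delta/\tau})$. With log-concave weights, one coordinate can be used to reduce the growth to about $\exp(M\delta/\tau)$. A much larger peak can then be hidden.

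**Theorem 4.2.** *Let $n\ge2$, $M\ge1$ and $\xi=M\delta/\tau$. Assume that*

$$(12\delta/a)^{n-1}\,(1+6\xi e^\xi)\le1. \tag{4.5}$$

*Then there are two problems in $\mathcal L_n$ with the same $p_1,\dots,p_M$ and with optimal values $\tau$ and $\tau+\delta$.*

**Proof.** Use the preceding construction with $k=n-2$, and add a coordinate $w\in[0,1]$. Walls and the peak remain indicator functions. The other observations are changed as follows.

- The indicator of a slab is multiplied by $e^{-w/M}$.
- A pin receives a label $\beta\in\{0,\dots,M\}$, and its indicator is multiplied by $e^{-\beta(1-w)/M}$.

The densities $\pi_\nu$ are now defined on $S\times\{0,\dots,M\}$. All these functions are log-concave, and the optimal values are still $\tau+\nu\delta$.

For samples of kinds (a) and (b) the product is maximized at $w=0$, so their contributions are as before. Consider a sample of kind (c) with $i$ slabs and a pin labeled $\beta$. Its maximal product is

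$$\max_{0\le w\le1}e^{-(iw+\beta(1-w))/M}=e^{-\min(i,\beta)/M}=:e_\beta(i).$$

Thus we again have to solve (4.4), with each power $t(s)^i$ in the formulas for $v$ multiplied by $e_\beta(i)$. Write $r(t)=\sum_ic_it^i$ and $R(t)=Wr(t)=\sum_iR_it^i$. Then for $s\ge1$

$$\langle c,v(s,\beta)\rangle=\sum_iR_i\,e_\beta(i)\,t(s)^i .$$

Assume that $|\langle c,v\rangle|\le1$ everywhere. The label $\beta=0$ gives $|r|\le1$ and $|R|\le1$ on $[0,\tau]$. The point $s=1$ shows that all the numbers

$$A_\beta=\sum_iR_i\,e_\beta(i)\,\tau^i,\qquad\beta=0,\dots,M,$$

have modulus at most one.

Let $1\le\lambda\le1+\delta/\tau$ and

$$\gamma_\beta=\frac{\lambda^{\beta+1}-\lambda^\beta}{e^{-\beta/M}-e^{-(\beta+1)/M}},\qquad\beta=0,\dots,M-1 .$$

The difference $e_\beta(i)-e_{\beta+1}(i)$ vanishes for $i\le\beta$ and equals the denominator of $\gamma_\beta$ for $i>\beta$. Hence

$$\lambda^i=e_0(i)+\sum_{\beta=0}^{M-1}\gamma_\beta\big(e_\beta(i)-e_{\beta+1}(i)\big),\qquad0\le i\le M .$$

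Multiplying by $R_i\tau^i$ and summing over $i$, we obtain

$$R(\lambda\tau)=A_0+\sum_{\beta=0}^{M-1}\gamma_\beta(A_\beta-A_{\beta+1}).$$

The numbers $\gamma_\beta$ are nonnegative and nondecreasing, and the denominator of $\gamma_{M-1}$ is at least $1/(eM)$. Summation by parts gives

$$|R(\lambda\tau)|\le1+2\gamma_{M-1}\le1+2eM(\lambda-1)\lambda^M\le1+6\xi e^\xi .$$

By (4.5), Lemma 4.1 applies with $\Gamma=1+6\xi e^\xi$. Lemma 4.2 then supplies the densities. □

**Corollary 4.2.** *Uniformly in $n\ge2$, as $M/n\to\infty$,*

$$\Big(1-\frac1n-o(1)\Big)\rho\ \le\ \Delta_M(\mathcal L_n)\ \le\ (1+o(1))\rho .$$

**Proof.** The upper estimate is Theorem 2.1. Fix $\tau$ and put $\delta=\tau^2(1-1/n)\rho$. Then $\xi=\tau(n-1)\ln(M/n)\to\infty$, so $\ln(1+6\xi e^\xi)=(1+o(1))\xi$. On the other hand, $\ln(a/(12\delta))=(1+o(1))\ln(M/n)$. Hence (4.5) holds for large $M/n$, and we let $\tau\uparrow1$. □

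The argument does not determine the constant between $1-1/n$ and $1$, and it does not cover $\mathcal L_1$.

**Remark 4.1.** Passing from a log-concave integrand to its random level sets can only weaken each product bound, by Remark 2.1. Nevertheless, for $n\ge2$ it improves the worst-case accuracy of the whole sequence from order $\rho$ to order $\rho^2$.

**Remark 4.2.** Corollary 4.1 remains true if all nonempty sets must have interior points. Corollary 4.2 remains true if the integrands must be continuous in $x$.

To see this, add to both problems $M$ further pin distributions, with densities concentrated near distinct points of $[-2,-1]$ and with label zero. By the Vandermonde determinant, their contributions to $(p_1,\dots,p_M)$ can be made linearly independent. Give each of them probability $\kappa=a/(2M)$ in problem 1, and give them variable probabilities $z\in[0,2\kappa]^M$ in problem 0. The difference of the two vectors $(p_1,\dots,p_M)$ is then $D(z)=L(z-\kappa\mathbf 1)$, with $L$ invertible.

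In Theorem 4.1 replace each set by its closed $\epsilon$-neighborhood in $X$. In Theorem 4.2 replace $f$ by the continuous log-concave function $\max_{x'\in X}f(x',\theta)e^{-\|x-x'\|/\epsilon}$. The new integrands decrease to the old ones as $\epsilon\downarrow0$, so the optimal values converge, uniformly in $z$. The new difference $D_\epsilon(z)$ is a polynomial map of degree at most $M$ whose coefficients converge to those of $D$. For small $\epsilon$, the map $z\mapsto z-L^{-1}D_\epsilon(z)$ sends the cube $[0,2\kappa]^M$ into itself. By Brouwer's theorem $D_\epsilon$ has a zero.

## 5 Simulation effort

So far the numbers $p_m$ have been known exactly. In [10] they are estimated by simulation.

For a problem in $\mathcal I_n$, a *trial of order $m$* draws $m$ new independent sets and reports only whether they have a common point. We consider randomized procedures that estimate $F^*$ from such reports. The orders may be chosen adaptively and may be arbitrarily large. Let $N(n,\delta)$ be the least $N$ for which some procedure with at most $N$ trials has error at most $\delta$ with probability at least $2/3$, for every problem in $\mathcal I_n$.

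**Theorem 5.1.** *There are absolute constants $c_1,c_2,\delta_0>0$ such that for all $n\ge1$ and $0<\delta\le\delta_0$*

$$c_1\frac n{\sqrt\delta}\ln\frac1\delta\ \le\ \ln N(n,\delta)\ \le\ c_2\frac n{\sqrt\delta}\ln\frac1\delta .$$

**Proof.** Put $\ell=\ln(1/\delta)$ and $H=n\ell/\sqrt\delta$. All requirements below that $\delta$ be small are independent of $n$.

For the lower estimate let $M=\lfloor H/10\rfloor$. Apply Theorem 4.1 with $\tau=1/2$ and with $3\delta$ in place of $\delta$. Condition (4.2) holds for small $\delta$, because

$$(288\delta)^n\exp\big(2M\sqrt{6\delta}\big)\le\big(288\sqrt\delta\big)^n .$$

Trials of order $m\le M$ have the same success probability in the two problems. For small $\delta$ both optimal values are at most $0.6$ and $M/n$ is large. By (2.2), both problems then satisfy

$$p_m\le(em/n)^n(0.6)^{m-n}\le(2/3)^M,\qquad m>M.$$

Run a procedure on the two problems with the same random numbers, letting a trial of order $m$ succeed when a uniform number falls below $p_m$. The outputs differ with probability at most $N(2/3)^M$. With probability at least $1/3$ both outputs have error at most $\delta$, and then they must differ. Thus $N\ge\frac13(3/2)^M$.

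For the upper estimate consider the thresholds $\tau\in\{\delta,2\delta,\dots\}\cap(0,1)$. For each of them use Lemma 3.1 with the degree

$$M_\tau=\big\lceil2n\ell\sqrt{\tau/\delta}\,\big\rceil,\qquad n\le M_\tau\le3H\sqrt\tau .$$

Then $1\le C_\tau\le(9e^2\ell^2/\delta)^n$. If $F^*\le\tau$, we have $\Lambda(q_\tau)\le C_\tau$. If $F^*\ge\tau+\delta$, then $F^*=\tau\cosh^2\psi$ with $\psi\ge\operatorname{arsinh}\sqrt{\delta/\tau}\ge\frac12\sqrt{\delta/\tau}$. In this case, for small $\delta$,

$$\Lambda(q_\tau)\ge\tfrac12\delta^{-2n}-C_\tau>C_\tau+2 .$$

Suppose that every $\Lambda(q_\tau)$ has been estimated with error at most one. Accept $\tau$ when the estimate is at most $C_\tau+1$. Output the least accepted threshold, or $1$ if there is none. All thresholds $\tau\ge F^*$ are accepted and all $\tau\le F^*-\delta$ are rejected, so the output has error at most $\delta$.

It remains to count the trials. The zeros of $q_\tau$ are positive, so its coefficients alternate in sign. The sum of their moduli is

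$$|q_\tau(-1)|=T_{M_\tau}(1+2/\tau)\le(6/\tau)^{M_\tau}\le e^{6H},$$

since $\sqrt\tau\ln(6/\tau)\le2$. It therefore suffices to estimate each $p_m$, $1\le m\le3H$, with error at most $e^{-6H}$. Use $\lceil3He^{12H}\rceil$ trials for each order. By Chebyshev's inequality each estimate fails with probability at most $1/(12H)$, so all succeed with probability at least $3/4$. The total number of trials is $e^{O(H)}$. □

**Remark 5.1.** For $U_M$ itself the exponent is larger. Since $p_{jM}\le p_M^j$, we have $U_M\ge U_{jM}$ for all integers $j\ge1$. Together with Theorem 2.1 this shows that a small worst-case gap $\delta$ requires $M$ of order at least $n\delta^{-1}\ln(1/\delta)$. If $K(\theta)$ equals $X$ or $\emptyset$ with equal probabilities, the first successful trial of order $M$ takes $2^M$ attempts on average.

## 6 Application to facility location

### 6.1 Bounds for one facility

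Consider one facility and the service cost of [10, section 5] with equal exponents,

$$\varphi(x,\theta)=\frac{\|x-\theta\|^\alpha}{\gamma+\|x-\theta\|^\alpha},\qquad\alpha,\gamma>0.$$

The function $f=1-\varphi$ is quasi-concave in $x$, although in general it is not log-concave. Its random level sets are the intersections of $X$ with balls of radius $(\gamma(1-u)/u)^{1/\alpha}$ around the customers. For these sets, $1-V_M$ is a lower bound on the optimal expected cost, with gap at most $(1+o(1))\rho^2$. It is defined through convex feasibility problems with at most $M$ balls.

In the covering problem of Example 1.1 with $J\ge2$ equally weighted customers, $F^*$ is a multiple of $1/J$. By Theorem 3.1 there is an absolute constant $C$ such that $V_M-F^*<1/J$ for $M\ge Cn\sqrt J\ln J$. For such $M$, rounding gives the exact optimal value $F^*=\lfloor JV_M\rfloor/J$.

### 6.2 Hard customer distributions

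The examples of Theorem 4.1 can be realized with one norm and a common service radius.

**Lemma 6.1.** *For every $n$ there is a norm on $\mathbb R^{n+2}$ such that each problem constructed in Theorem 4.1 has the form*

$$\max_{x\in X}\ \mathbb P\{\|(x,0)-\theta\|\le1\},$$

*with the same random sets.*

**Proof.** The slabs, walls, pins and the peak form a family of compact convex sets $K_c$ which does not depend on $M$, $\tau$ or $\delta$. It is parametrized continuously by a finite disjoint union of compact intervals and one point. Embed this parameter set in the part of the unit circle that lies in the open positive quadrant of $\mathbb R^2$.

Let $E$ be the convex hull of all sets $\pm(K_c\times\{c\})$ and of the Euclidean ball of radius $1/2$ around the origin. It is compact, convex and symmetric and has interior points. Hence it is the unit ball of a norm.

On the sets generating $E$, the linear function $(x,z)\mapsto\langle c,z\rangle$ is at most one, with equality only on $K_c\times\{c\}$. Therefore $(x,c)\in E$ if and only if $x\in K_c$. A customer at $(0,-c)$ can thus be served exactly from the sites in $K_c$. A sufficiently distant customer represents the empty set. □

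Consequently, the lower bounds of Corollary 4.1 and Theorem 5.1 already hold for placing a single facility in an $n$-dimensional box of an $(n+2)$-dimensional normed space.

## References

[1] Bárány I. and G. Kalai (2022), Helly-type problems, *Bulletin of the American Mathematical Society* 59, 471-502.

[2] Campi M.C. and S. Garatti (2008), The exact feasibility of randomized solutions of uncertain convex programs, *SIAM Journal on Optimization* 19, 1211-1230.

[3] Campi M.C. and S. Garatti (2018), Wait-and-judge scenario optimization, *Mathematical Programming* 167, 155-189.

[4] Eckhoff J. (1985), An upper-bound theorem for families of convex sets, *Geometriae Dedicata* 19, 217-227.

[5] Kalai G. (1984), Intersection patterns of convex sets, *Israel Journal of Mathematics* 48, 161-174.

[6] Kuczyński J. and H. Woźniakowski (1992), Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start, *SIAM Journal on Matrix Analysis and Applications* 13, 1094-1122.

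[7] Linial N. and N. Nisan (1990), Approximate inclusion-exclusion, *Combinatorica* 10, 349-365.

[8] Maggioni F. and A. Spinelli (2026), A survey on bounding techniques for stochastic optimization problems, arXiv:2612.50172.

[9] Mak W.-K., D.P. Morton and R.K. Wood (1999), Monte Carlo bounding techniques for determining solution quality in stochastic programs, *Operations Research Letters* 24, 47-56.

[10] Norkin V.I., G.Ch. Pflug and A. Ruszczyński (1996), *A Branch and Bound Method for Stochastic Global Optimization*, Working Paper WP-96-065, International Institute for Applied Systems Analysis, Laxenburg, Austria.

[11] Rivlin T.J. (1990), *Chebyshev Polynomials*, 2nd edition, Wiley, New York.

[12] Wegner G. (1975), $d$-collapsing and nerves of families of convex sets, *Archiv der Mathematik* 26, 317-321.

[13] Wu Y. and P. Yang (2019), Chebyshev polynomials, moment matching, and optimal estimation of the unseen, *Annals of Statistics* 47, 857-883.
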